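# A SHORT PROOF OF THE ATSUSHIBA–TAKAHASHI CONVERGENCE THEOREM FOR NONEXPANSIVE SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atsushiba and Takahashi proved that a hybrid projection method, built from strongly asymptotically invariant means, converges in norm for commutative nonexpansive semigroups on bounded closed convex subsets of uniformly convex and smooth Banach spaces. We give a short proof under the same hypotheses. It needs neither Bruck's inequality for convex combinations nor the uniform ergodic estimate of the original proof.

*Mathematics Subject Classification.* 47H09, 47H10, 47H20.

*Key words and phrases.* Nonexpansive semigroup, mean, hybrid method, metric projection, uniform convexity.

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $T:C\to C$ be nonexpansive, that is, $1$-Lipschitz. When $E$ is a Hilbert space and $T$ has a fixed point, the hybrid method of Nakajo and Takahashi [13] approximates the fixed point nearest to the starting point. Xu [17] and Matsushita and Takahashi [12] developed versions for Banach spaces. Atsushiba and Takahashi [3] adapted the latter to a commutative nonexpansive semigroup $\{T(t):t\in S\}$, using its averages $T_{\mu_n}$ with respect to strongly asymptotically invariant means $\mu_n$:

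$$
\begin{aligned}
x_1&=x\in C,\\
C_n&=\overline{\mathrm{co}}\{z\in C:\|z-T_{\mu_n}z\|\le t_n\|x_n-T_{\mu_n}x_n\|\},\\
D_n&=\{z\in C:\langle x_n-z,J(x-x_n)\rangle\ge0\},\\
x_{n+1}&=P_{C_n\cap D_n}x.
\end{aligned}\tag{1}
$$

Here $J$ is the duality mapping, $P$ is the metric projection, $0<t_n<1$ and $t_n\to0$. Their main theorem [3, Theorem 2.2] says that if $C$ is bounded and $E$ is uniformly convex and smooth, then $\{x_n\}$ converges in norm to the common fixed point nearest to $x$.

The proof in [3] shows that $x_{n+1}$ is almost fixed by each $T(s)$, and it imports two substantial results to do so. The first is Bruck's inequality [7], which estimates a nonexpansive mapping on convex combinations independently of the number of points. It rests on the convex approximation property of $B$-convex spaces. The second is the uniform ergodic estimate

$$\lim_{n\to\infty}\sup_{y\in C}\|T_{\mu_n}y-T(s)T_{\mu_n}y\|=0$$

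of [2, 15]. In later work, Kimura and Nakajo [11] studied methods of this type through Mosco convergence, and Dehghan [8] treated asymptotically nonexpansive mappings, again with Bruck's inequality.

In this paper, we show that both results can be dispensed with. Convergence is decided by a single continuous affine function, and taking a closed convex hull does not change the supremum of such a function. We may therefore replace $x_{n+1}$ by one approximate fixed point of $T_{\mu_n}$, and no convex combination has to be estimated. That point is almost fixed by $T(s)$, as one sees by averaging a triangle inequality. Both steps use the same elementary consequence of uniform convexity. From fixed point theory we need only two classical theorems of Browder, whose conclusions are also used in [3]. Their proofs are recalled in Remark 2.3.

## 1. Preliminaries

From now on, $E$ is a real uniformly convex and smooth Banach space, $C\subset E$ is nonempty, bounded, closed and convex, and $d>0$ is an upper bound for the diameter of $C$. The symbols $\to$ and $\rightharpoonup$ stand for norm and weak convergence, and $F(T)$ is the fixed point set of $T$.

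Uniform convexity means that for each $\eta>0$ there is $\delta(\eta)>0$ such that, for all $r>0$,

$$\|a\|,\|b\|\le r,\quad \|a-b\|\ge\eta r\quad\Longrightarrow\quad\|a+b\|\le2(1-\delta(\eta))r.\tag{2}$$

It implies that $E$ is reflexive, so $C$ is weakly compact. By smoothness, each $a\in E$ determines exactly one $Ja\in E^*$ with $\langle a,Ja\rangle=\|a\|^2=\|Ja\|^2$. A nonempty closed convex set $B\subset E$ has a unique point $P_Bx$ nearest to a given $x\in E$, and this point satisfies (see [16])

$$\langle P_Bx-y,J(x-P_Bx)\rangle\ge0\qquad(y\in B).\tag{3}$$

The next lemma collects the demiclosedness principle and the common fixed point theorem of Browder [4, 5].

**Lemma 1.1.** (i) *Let $T:C\to C$ be nonexpansive. Then $F(T)$ is closed and convex. If $z_n\in C$, $z_n\rightharpoonup w$ and $z_n-Tz_n\to0$, then $w\in F(T)$.*

(ii) *Every commuting family of nonexpansive self-mappings of $C$ has a common fixed point.*

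We use uniform convexity in the following form. It expresses the familiar fact that thin slices of a uniformly convex ball have small diameter; see Prüß [14] for a related inequality.

**Lemma 1.2.** *For each $\varepsilon>0$ there is $K_\varepsilon>0$ such that*

$$\|a-b\|\le\varepsilon+K_\varepsilon\langle a-b,Ja\rangle\qquad\text{whenever }\|b\|\le\|a\|\le d.$$

*Proof.* Put $\delta=\delta(\varepsilon/d)$ and $K_\varepsilon=2/(\varepsilon\delta)$. Since $\langle a-b,Ja\rangle\ge0$, we may assume that $\varepsilon<\|a-b\|$. Using (2) with $r=\|a\|$, and then $\varepsilon<\|a-b\|\le2\|a\|$, we get

$$\langle a-b,Ja\rangle=2\|a\|^2-\langle a+b,Ja\rangle\ge2\delta\|a\|^2\ge\frac{\varepsilon\delta}{2}\|a-b\|.\qquad\square$$

Let $S$ be a semigroup. A *nonexpansive semigroup* on $C$ is a family $\mathcal S=\{T(t):t\in S\}$ of nonexpansive self-mappings of $C$ with $T(st)=T(s)T(t)$. We put $F(\mathcal S)=\bigcap_tF(T(t))$.

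Let $B(S)$ be the space of bounded real functions on $S$ with the supremum norm, and write $(\ell_sg)(t)=g(st)$. We call a subspace $X\subset B(S)$ *admissible* for $\mathcal S$ if $1\in X$, $\ell_sX\subset X$ for all $s\in S$, and $X$ contains $t\mapsto\langle T(t)z,x^*\rangle$ for all $z\in C$ and $x^*\in E^*$. These are exactly the conditions on $X$ in [3].

A *mean* on $X$ is an element $\mu\in X^*$ with $\|\mu\|=\mu(1)=1$, and we write $\ell_s^*\mu=\mu\circ\ell_s$. Means preserve order: if $g\in X$ and $0\le g\le M$, then $M-\mu(g)=\mu(M-g)\le M$. For $z\in C$, the average $T_\mu z$ is defined by

$$\langle T_\mu z,x^*\rangle=\mu\bigl(t\mapsto\langle T(t)z,x^*\rangle\bigr)\qquad(x^*\in E^*).$$

It exists by reflexivity and lies in $C$ by the separation theorem. Clearly $T_\mu$ fixes each point of $F(\mathcal S)$.

## 2. Strong convergence theorem

We begin by comparing the approximate fixed points of the averages with those of the semigroup. The idea of testing an average against a common fixed point goes back to Bruck [6, Lemma 3]. An approximate version, for convex combinations in which each weight stays away from zero, appears in Aoyama and Toyoda [1, Lemma 4.3]. Our means need not give any weight to a prescribed $T(s)$, so we reach it by a translation.

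**Lemma 2.1.** *Let $\mathcal S$ be a nonexpansive semigroup on $C$ with $F(\mathcal S)\ne\emptyset$. Let $\{\mu_n\}$ be means on an admissible space $X$ with $\|\mu_n-\ell_s^*\mu_n\|\to0$ for every $s\in S$. If $z_n\in C$ and $z_n-T_{\mu_n}z_n\to0$, then $z_n-T(s)z_n\to0$ for every $s\in S$.*

*Proof.* Fix $p\in F(\mathcal S)$, $s\in S$ and $\varepsilon>0$. For $z\in C$, put

$$h(t)=\langle z-T(t)z,J(z-p)\rangle.$$

Then $h\in X$, $\|h\|\le d^2$, and $\mu(h)=\langle z-T_\mu z,J(z-p)\rangle\le d\|z-T_\mu z\|$ for every mean $\mu$. Lemma 1.2 with $a=z-p$ and $b=T(t)z-p$ gives $\|z-T(t)z\|\le\varepsilon+K_\varepsilon h(t)$. Hence, for all $t\in S$,

$$
\begin{aligned}
\|z-T(s)z\|&\le\|z-T(st)z\|+\|T(s)T(t)z-T(s)z\|\\
&\le\|z-T(st)z\|+\|T(t)z-z\|\\
&\le2\varepsilon+K_\varepsilon\bigl(h(st)+h(t)\bigr).
\end{aligned}
$$

As functions of $t$, the first expression is constant and the last belongs to $X$. Applying $\mu$ to these two and using $\mu(\ell_sh)\le\mu(h)+d^2\|\mu-\ell_s^*\mu\|$, we obtain

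$$\|z-T(s)z\|\le2\varepsilon+K_\varepsilon\bigl(2d\|z-T_\mu z\|+d^2\|\mu-\ell_s^*\mu\|\bigr).$$

With $z=z_n$ and $\mu=\mu_n$, this gives $\limsup_n\|z_n-T(s)z_n\|\le2\varepsilon$. Since $\varepsilon$ was arbitrary, the lemma follows. $\square$

**Theorem 2.2** (Atsushiba and Takahashi [3])**.** *Let $E$ be a uniformly convex and smooth Banach space, and let $C\subset E$ be nonempty, bounded, closed and convex. Let $\mathcal S=\{T(t):t\in S\}$ be a nonexpansive semigroup on $C$, where $S$ is commutative. Suppose that $\{\mu_n\}$ are means on an admissible space $X$ with $\|\mu_n-\ell_s^*\mu_n\|\to0$ for every $s\in S$, and that $t_n\in(0,1)$ and $t_n\to0$. Then, for each $x\in C$, the sequence (1) is well defined and converges in norm to $P_{F(\mathcal S)}x$.*

*Proof.* By Lemma 1.1, the set $F=F(\mathcal S)$ is nonempty, closed and convex. Put $u=P_Fx$. Write $C_n=\overline{\mathrm{co}}\,A_n$, where

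$$A_n=\{z\in C:\|z-T_{\mu_n}z\|\le t_n\|x_n-T_{\mu_n}x_n\|\}.$$

We start with the usual induction for hybrid methods [3, 13]. We have $F\subset D_1=C$. Suppose that $x_n$ is defined and $F\subset D_n$. Since $F\subset A_n$, the closed convex set $C_n\cap D_n$ contains $F$. So $x_{n+1}$ is defined, and (3) gives $F\subset D_{n+1}$. Thus the whole sequence is defined, and $u\in C_n\cap D_n$ yields

$$\|x-x_{n+1}\|\le\|x-u\|\le d.\tag{4}$$

Consider the continuous affine function $f(z)=\langle z-u,J(x-u)\rangle$. By (3), $f\le0$ on $F$. Since $x_{n+1}\in C_n$ and $f$ has the same supremum on $A_n$ as on $C_n$, there is $z_n\in A_n$ with

$$f(x_{n+1})\le f(z_n)+\frac1n.$$

As $\|z_n-T_{\mu_n}z_n\|\le t_nd\to0$, Lemma 2.1 gives $z_n-T(s)z_n\to0$ for every $s\in S$. Choose a subsequence along which $f(z_n)$ tends to its upper limit and $z_n$ converges weakly, say to $w$. Then $w\in F$ by Lemma 1.1(i), and so

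$$\limsup_{n\to\infty}f(x_{n+1})\le f(w)\le0.$$

Finally, let $\varepsilon>0$. By (4), Lemma 1.2 applies to $a=x-u$ and $b=x-x_{n+1}$, and gives

$$\|x_{n+1}-u\|\le\varepsilon+K_\varepsilon f(x_{n+1}).$$

Hence $\limsup_n\|x_{n+1}-u\|\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to u$. $\square$

**Remark 2.3.** Bruck's inequality is not concealed in Lemma 1.1, which requires only midpoints. For completeness we recall the classical argument (compare [9] and [10, Chapter 10]). By (2), bounded sequences in $E$ satisfy

$$\max\{\|a_k\|,\|b_k\|\}-\tfrac12\|a_k+b_k\|\to0\quad\Longrightarrow\quad a_k-b_k\to0.\tag{5}$$

Call $\{y_k\}\subset C$ *almost fixed* if $y_k-Ty_k\to0$. If $\{y_k\}$ and $\{y_k'\}$ are almost fixed, so is the sequence of their midpoints $m_k$. Indeed, $a_k=y_k-Tm_k$ and $b_k=Tm_k-y_k'$ have norms at most $\frac12\|y_k-y_k'\|+o(1)$, so (5) gives $2(m_k-Tm_k)\to0$. Taking constant sequences shows that the closed set $F(T)$ is convex.

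Next, any closed convex set $B\subset C$ that contains an almost fixed sequence meets $F(T)$. To see this, let $r$ be the infimum of $\liminf_k\|y_k\|$ over all such sequences in $B$. Choose $v_k\in B$ with $\|v_k-Tv_k\|\le1/k$ and $\|v_k\|\le r+1/k$. The midpoints of any two subsequences of $\{v_k\}$ are almost fixed, so their norms have lower limit at least $r$. By (5), the difference of the two subsequences tends to $0$. Thus $\{v_k\}$ is Cauchy, and its limit lies in $B\cap F(T)$.

If $w\notin F(T)$ in (i), there is a closed half-space $H$ that misses $F(T)$ and has $w$ in its interior. Then $B=C\cap H$ contains a tail of $\{z_n\}$, a contradiction.

For (ii), a nonempty closed convex $T$-invariant set $B\subset C$ contains an almost fixed sequence, namely the fixed points of the contractions $y\mapsto\frac1k b+(1-\frac1k)Ty$ for a fixed $b\in B$. So $B$ meets $F(T)$. In a commuting family, each mapping leaves the fixed point sets of the others invariant. By induction these sets have the finite intersection property, and weak compactness gives a common point.

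## 3. Applications

The results of [3, Section 3] on Cesàro, Abel and other averages are deduced there from Theorem 2.2, so they inherit the proof above. We record two further consequences of the argument. In both, $C$ is a nonempty bounded closed convex subset of a uniformly convex and smooth Banach space.

**Theorem 3.1.** *Theorem 2.2 remains true if the commutativity of $S$ is replaced by the assumption $F(\mathcal S)\ne\emptyset$.*

*Proof.* Commutativity was used only to obtain $F(\mathcal S)\ne\emptyset$ from Lemma 1.1(ii). $\square$

The sets $D_n$ can also be omitted; compare the approach by Mosco convergence in [11].

**Theorem 3.2.** *Let $\mathcal S$ and $\{\mu_n\}$ be as in Lemma 2.1, let $x\in C$, and let $\varepsilon_n\ge0$ tend to $0$. Put*

$$B_n=\overline{\mathrm{co}}\{z\in C:\|z-T_{\mu_n}z\|\le\varepsilon_n\}.$$

*Then both $P_{B_n}x$ and $P_{B_1\cap\dots\cap B_n}x$ converge in norm to $P_{F(\mathcal S)}x$.*

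*Proof.* Every $B_n$ contains $F(\mathcal S)$, so both projections exist. If $y_n$ denotes either of them, then $y_n\in B_n$ and $\|x-y_n\|\le\|x-P_{F(\mathcal S)}x\|$. The proof of Theorem 2.2 from (4) onward now applies, with $y_n$, $B_n$ and $\varepsilon_n$ in place of $x_{n+1}$, $C_n$ and $t_nd$. $\square$
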